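# Does Robust On-Policy Sampling Produce On-Policy Trajectories?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust On-Policy Sampling (ROS) collects data by taking the most under-sampled action in each state. Its aim is to match the on-policy distribution of *trajectories*, but its guarantees concern state and action frequencies. We show that its trajectory distribution can converge to a limit that is nearly disjoint from the on-policy one. We then prove that either of two conditions prevents this failure.

The first is noise in the environment. With noise, every per-state rule whose action sampling error is of smaller order than that of i.i.d. sampling yields on-policy trajectories, and this threshold is sharp. Under uniform noise, ROS estimates every trajectory statistic at the Monte Carlo rate. Its asymptotic error exceeds that of on-policy sampling by at most a factor independent of the horizon and the number of states.

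The second is a generic policy. For almost every policy, the trajectory error of ROS is $\tilde O(n^{-1/2})$ in any environment and $\tilde O(n^{-1})$ in any deterministic Markov decision process. All results except the last allow partial observability.

## 1 Introduction

A data set can be on-policy in two senses: it can contain each *action* in the right proportion in each state, or it can contain each *trajectory* in the right proportion. Consider an agent that passes through the same two states in every episode and chooses between actions A and B with the same probabilities in both. Suppose it always takes the most under-sampled action. The two states hold identical counts, so they make identical choices unless there is a tie. The action frequencies are nearly perfect, yet the trajectories AB and BA can be all but missing.

Zhong et al. (2022) introduced this rule as the tabular form of Robust On-Policy Sampling (ROS). They motivated it by sampling error in the trajectory distribution, used action counts as a substitute, and proved convergence of state and action frequencies. These frequencies determine the expected return in a Markov decision process (MDP). They do not determine the variance or quantiles of the return, the probability of completing a sequence of sub-tasks, or even the expected return under partial observability. On-policy Monte Carlo evaluation handles all of these.

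We therefore ask: "when does correcting actions one state at a time produce on-policy trajectories?" The table summarizes our answer for ROS after $n$ episodes.

| Environment | Policy | Trajectory error (total variation) |
|---|---|---|
| A deterministic chain | Almost every stationary policy | Does not vanish (Proposition 1) |
| Some noise where paths merge | Every policy | Vanishes (Theorem 1) |
| Uniform noise where paths merge | Every policy | $O_p(n^{-1/2})$ (Theorem 2) |
| Any | Almost every policy | $\tilde O(n^{-1/2})$ (Theorem 3a) |
| Any deterministic MDP | Almost every policy | $\tilde O(n^{-1})$ (Theorem 3b) |

These results extend the guarantees of ROS from visit counts to arbitrary functions of trajectories. They also give environment noise a second role. Zhong et al. observed that noise reduces the benefit of ROS. We show that it also breaks the synchronization between states. An agent can supply the required noise itself with one coin flip per step.

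## 2 Related Work

The closest work is that of Zhong et al. (2022). They prove that ROS has the correct limiting state frequencies and that its empirical policy has KL error $O(1/m^2)$ after $m$ visits to a state. Our counterexample is consistent with both results. Corrado and Hanna (2026) extend the first to irreducible chains. McNulty and Raban (2026) obtain fast convergence of frequencies for a randomized self-balancing rule over a single finite set. None of these results concerns the joint law of the decisions within an episode, which is needed to evaluate return distributions (Chandak et al., 2021).

ROS is related to the rotor and stack walks of Holroyd and Propp (2010). These walks reproduce hitting probabilities, mean hitting times and occupation frequencies with error $O(1/n)$; see also Cooper and Spencer (2006) and Shiraga et al. (2013). Such proofs use a sum that telescopes because the value of a move depends only on the current vertex. For a function of the whole path, this sum no longer telescopes.

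It is well known that driving a Markov chain with an evenly spread sequence can give wrong answers (Owen and Tribble, 2005). Randomized quasi-Monte Carlo methods avoid this by design, since they coordinate whole episodes (Arnold et al., 2022; Vilnis et al., 2023). In contrast, we study rules with no coordination between states.

Finally, we borrow several ideas from analysis. Lemma 2 is a discrete analog of Davie's (2007) estimate, which bounds $\int\partial_x g(t,W_t)\,dt$ along Brownian motion using only $\sup|g|$. The threshold in Theorem 1 parallels the classical condition under which Cesàro summability implies Borel summability (Hardy, 1949). Adler et al. (2017) identify greedy error diffusion on an acute simplex with a torus translation, and Lemma 3 gives the finite-time form that we need. Theorem 3 uses the averaging approach of metric discrepancy theory (Schmidt, 1964; Beck, 1994). The added difficulty is that each state advances on a clock driven by the earlier states.

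## 3 Preliminaries

In this section, we define the environment, the estimation problem and the sampling rules.

### 3.1 Notation

Episodes have length $l$ and there are $k\ge2$ actions. As in Zhong et al. (2022), the finite state set $\mathcal S$ is partitioned into layers $\mathcal S_0,\dots,\mathcal S_{l-1}$ by time-step. The evaluation policy $\pi(a|s)$ has smallest probability $\pi_{\min}>0$.

A *prefix* of length $t$ is $x=(s_0,a_0,\dots,s_{t-1},a_{t-1})$, and a *trajectory* $h$ is a prefix of length $l$. After prefix $x$, the environment draws $s_t\sim P(\cdot|x)$ with fresh randomness. We allow $P$ to depend on the entire prefix, so "states" may be the observations of a partially observable MDP. We discard prefixes and states that have probability zero under $\pi$, since no sampler can reach them. A state $s$ is a *merge state* if $P(s|x)>0$ for at least two prefixes $x$.

We write $\mathbf 1_a$ for a coordinate vector and $C$ for an absolute constant that may change between lines.

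### 3.2 Monte Carlo Evaluation of Trajectory Statistics

Let $\mathcal D_n=\{H_1,\dots,H_n\}$ be the collected trajectories, and let $f$ map trajectories to $[0,1]$. Define
$$
\operatorname{Err}_n(f)=\frac1n\sum_{j=1}^n f(H_j)-\mathbf E_\pi[f],\qquad \operatorname{MSE}_n(f)=\mathbf E[\operatorname{Err}_n(f)^2].
$$
The total variation distance between the empirical and on-policy trajectory distributions is $\operatorname{TV}_n=\max_f|\operatorname{Err}_n(f)|$. On-policy i.i.d. sampling has $\operatorname{MSE}_n(f)=\operatorname{Var}_\pi(f)/n$.

### 3.3 Stack Rules and ROS

A *stack rule* assigns each state $s$ a sequence of actions $a^s_0,a^s_1,\dots$, which are used on successive visits. The sequences may be random but are independent of the environment's randomness. The *deficit* after $m$ visits is
$$
y^s_m=m\,\pi(\cdot|s)-\sum_{i<m}\mathbf 1_{a^s_i}.
$$
The KL divergence of the empirical policy from $\pi(\cdot|s)$ is of order $\|y_m^s\|_1^2/m^2$.

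By ROS we mean the version analyzed by Zhong et al. (2022): a tabular softmax, step size $\alpha\to\infty$, and no initial data. It is the stack rule $a^s_m\in\arg\max_a y^s_m(a)$, with ties broken independently in proportion to $\pi$. Deficits sum to zero and only a largest one is decreased, so none falls below $-1$. Hence $\|y_m^s\|_1\le 2k$.

## 4 On-Policy Actions with Off-Policy Trajectories

In this section, we show that bounded deficits alone are not enough.

**Proposition 1.** *Consider the MDP with one state per layer and actions $\{0,1\}$. Let $\pi(1|s)=p$ in every state, with $p$ irrational. From the third episode on, every ROS trajectory repeats a single action, and*
$$
\operatorname{TV}_n\to 1-p^l-(1-p)^l .
$$

*Proof.* See Appendix A. ∎

**Remark 1.** If the reward at step $t$ is $a_t$, the mean undiscounted return is estimated correctly but its variance is overestimated by a factor of $l$. If a hidden state pays 1 when both actions have been used, the value estimate tends to 0 although the true value is exponentially close to 1.

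## 5 Trajectory Convergence of ROS

The failure in Proposition 1 has two causes: the states are visited in lockstep, and their action probabilities are equal. We show that a noisy environment or a generic policy is enough to prevent such failures. Proofs are in Appendices B and C.

### 5.1 Noisy Environments

We use a qualitative and a quantitative assumption.

**Assumption 1.** *Every merge state $s$ has a prefix $x$ with $0<P(s|x)<1$.*

**Assumption 2.** *For some $\kappa\in(0,1)$, $P(s|x)\le1-\kappa$ for every merge state $s$ and every prefix $x$.*

Both hold for almost every transition function if each layer after the first has at least two states. The noise may come from the dynamics or from the observations.

**Theorem 1.** *Under Assumption 1, consider any stack rule with $\|y^s_m\|_1=o(\sqrt m)$ almost surely in every state, or equivalently with KL error $o(1/m)$. Then $\operatorname{TV}_n\to0$ in probability.*

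On-policy sampling has KL error of order $1/m$. Thus any stack rule that improves on this order for actions is automatically consistent for trajectories.

**Theorem 2.** *Under Assumption 2, consider any stack rule with $\|y_m^s\|_1\le B$ for all $s$ and $m$, where $B\ge1$. For ROS, take $B=2k$. For every $f$,*
$$
\text{(a)}\quad \operatorname{MSE}_n(f)\le \frac{CB^2\,l\,|\mathcal S|}{\kappa\, n}\ \text{ for all } n,
$$
$$
\text{(b)}\quad \limsup_{n\to\infty}\, n\operatorname{MSE}_n(f)\le \frac{CB^2}{\kappa\,\pi_{\min}}\operatorname{Var}_\pi(f).
$$

**Remark 2.** The bound in (a) is polynomial although there can be exponentially many trajectories. The comparison with on-policy sampling in (b) involves neither $l$ nor $|\mathcal S|$.

The agent can enforce Assumption 2 without knowing the environment.

**Corollary 1.** *Keep two sets of ROS counts in each state, and at each visit flip a fair coin to select the set to consult and update. The KL error of the empirical policy remains $O(1/m^2)$. The bounds of Theorem 2 hold with $B=2k$ and $\kappa=1/2$ in every environment and for every policy.*

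*Proof.* This is ROS in the environment whose state includes the coin. That environment has $2|\mathcal S|$ states and transition probabilities at most $1/2$. The combined deficit of an original state has norm at most $4k$. ∎

### 5.2 Generic Policies

We now drop the noise assumptions. "Almost every" refers to Lebesgue measure on the product of the action simplices of all states. A *deterministic MDP* has a fixed initial state, and its next state is a function of the current state and action.

**Theorem 3.** *Fix an environment. For almost every policy, ROS satisfies the following almost surely.*

*(a) $\operatorname{TV}_n=O(n^{-1/2}\log^{k^2+1}n)$.*

*(b) If the environment is a deterministic MDP, then $\operatorname{TV}_n=O(n^{-1}\log^b n)$, where $b$ depends only on $|\mathcal S|$ and $k$.*

*The implied constants may depend on the environment, the policy and the realization.*

In case (b), the KL error of the trajectory distribution is $\tilde O(1/n^2)$, compared with order $1/n$ for on-policy sampling. So ROS does achieve its original aim in this case, although it never counts trajectories.

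**Remark 3.** The rate in (b) cannot be improved to $O(1/n)$. Take the two-step chain with action probabilities $p_0,p_1$, where $1,p_0,p_1$ are rationally independent. By Appendix A, episode $m+1\ge3$ has actions $(1,1)$ exactly when $(mp_0,mp_1)\bmod1$ lies in $[0,p_0)\times[0,p_1)$. Along every orbit of such a rotation, an axis-parallel rectangle with both side lengths in $(0,1)$ has unbounded counting error (Liardet, 1987; see Section 1.4 and Proposition 2.2 of Grepstad and Lev, 2015).

## 6 Sensitivity to Deficits and Noise

We next show that the main conditions in Section 5.1 are needed. Proofs are in Appendix D. First, the threshold in Theorem 1 is sharp.

**Proposition 2.** *There are a three-state MDP satisfying Assumption 2 with $\kappa=1/2$ and a stack rule with deficits $O(\sqrt m)$ for which $\operatorname{TV}_n$ does not tend to 0 in probability.*

Second, for ROS itself, the factor $1/\kappa$ in Theorem 2(b) is optimal. So is the sample size $|\mathcal S|/\kappa$ at which Theorem 2(a) becomes informative.

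**Proposition 3.** *For each $\kappa\le1/2$ and $K\ge1$, there are an MDP satisfying Assumption 2 with $l=k=2$ and $|\mathcal S|=3K$, a policy with $\pi_{\min}=1/3$, and a statistic $f$, such that under ROS:*

*(a) if $K=1$, then $\liminf_n n\operatorname{MSE}_n(f)\ge 1/(C\kappa)$;*

*(b) if $100K\le n\le K/(100\kappa)$, then $\mathbf E[\operatorname{Err}_n(f)]\ge1/20$.*

In a nearly deterministic environment, ROS can therefore be consistent and still be worse than on-policy sampling by an arbitrarily large factor.

## 7 Discussion and Future Work

When data will be used for more than an expected additive return, a small action sampling error is not sufficient evidence that the data is on-policy. Theorem 3 should be applied with care: its exceptional set has measure zero, but so does the set of stationary policies, and Proposition 1 uses one. Corollary 1 avoids this problem at the cost of doubling the number of counters.

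Our analysis has several limitations. It covers tabular ROS with an infinite step size and separate counts for each time-step. It does not cover finite step sizes or parameters shared between states. Theorem 3 is asymptotic, and its constants can be large. We also do not claim that the dependence on $k$, $l$ or $\pi_{\min}$ in Theorem 2 is optimal. One open question is whether the Monte Carlo rate holds under Assumption 1 alone.

## 8 Conclusion

Correcting action frequencies state by state does not in general give on-policy trajectories. It does so for every policy when there is noise wherever paths merge, and for almost every policy without any noise. In deterministic MDPs, the fast convergence of ROS extends from actions to trajectories for almost every policy, up to logarithmic factors.

## A Proof of Proposition 1

Fix a state and let $z_m=y_m(1)=-y_m(0)$. Then $z_{m+1}=z_m+p-a_m$, so $z_m\equiv mp\pmod 1$. There are no ties for $m\ge1$, and $a_m=1$ exactly when $z_m>0$.

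The first tie gives $z_1\in\{p,p-1\}$, and both cases lead to $z_2=2p-1$. This lies in $(p-1,p)$, an interval that the update preserves. Hence, for $m\ge2$, $a_m=1$ exactly when $mp\bmod 1\in[0,p)$.

Episode $m+1$ uses $a_m$ in every state. The all-1 and all-0 trajectories therefore have limiting frequencies $p$ and $1-p$, while their on-policy probabilities are $p^l$ and $(1-p)^l$. ∎

## B Proofs for Noisy Environments

### B.1 Error Decomposition

Generate the step-$t$ state of episode $j$ from its prefix using an independent uniform variable $\zeta_{j,t}$. By induction on $t$, the length-$t$ prefixes of *all* episodes are determined by the stacks in layers before $t$ and the variables $\zeta_{j,t'}$ with $t'<t$. Let $\mathcal G_t$ be generated by these variables and all stacks.

For a fixed $t$, write $X_j$ and $S_j$ for the length-$t$ prefix and the step-$t$ state of episode $j$. Given $\mathcal G_t$, the $S_j$ are independent with laws $P(\cdot|X_j)$.

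Let $V(\cdot)$ be the on-policy conditional expectation of $f$ given an initial part of the trajectory. Define the advantage vector $c(x,s)\in[-1,1]^k$ by $c_a(x,s)=V(x,s,a)-V(x,s)$. It is orthogonal to $\pi(\cdot|s)$. For $s\in\mathcal S_t$, put
$$
\xi_j=\mathbf 1\{S_j=s\},\quad q_j=P(s|X_j),\quad N_j=\sum_{i\le j}\xi_i,\quad c_j=c(X_j,s),\quad Q_{i,j}=\sum_{i<m\le j}q_m .
$$
Since $\mathbf 1_{a_m}-\pi(\cdot|s)=y_m-y_{m+1}$, telescoping along each trajectory gives
$$
n\operatorname{Err}_n(f)=\sum_t M_t+\sum_s Z_s, \tag{1}
$$
where
$$
M_t=\sum_{j=1}^n\big[V(X_j,S_j)-V(X_j)\big],\qquad Z_s=\sum_{j=1}^n\xi_j\,\langle c_j,\;y_{N_{j-1}}-y_{N_{j-1}+1}\rangle. \tag{2}
$$
Only $y_0,\dots,y_n$ appear, so we set $y_m=0$ for other integers $m$.

Given $\mathcal G_t$, the variable $M_t$ is a sum of independent centered terms in $[-1,1]$. The $M_t$ are orthogonal, so $\mathbf E(\sum_tM_t)^2\le nl$. If $s$ is not a merge state, then $c_j$ is the same on every visit and $Z_s$ telescopes:
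$$
|Z_s|\le\min\{N_n,\ \|y_{N_n}\|_1\}. \tag{3}
$$
For merge states we need two lemmas. We write $\nabla u(m)=u(m+1)-u(m)$.

**Lemma 1.** *Let $\mu$ be the mass function of a sum of independent Bernoulli variables with total variance $\sigma^2$. Then $\|\nabla\mu\|_1\le C(1+\sigma^2)^{-1/2}$ and $\|\nabla^2\mu\|_1\le C(1+\sigma^2)^{-1}$.*

*Proof.* The law is log-concave and hence unimodal, so $\|\nabla\mu\|_1=2\max\mu$. Its characteristic function has modulus at most $\exp(-2\sigma^2\sin^2(\theta/2))$. Fourier inversion gives $\max\mu\le\min\{1,C/\sigma\}$.

For the second bound, split the variables into two groups, each with variance at least $\sigma^2/2-1/4$, and use $\nabla^2(\mu_1*\mu_2)=\nabla\mu_1*\nabla\mu_2$. ∎

If all $q_j\le1-\kappa$, the variance of $N_{j-1}-N_i$ is at least $\kappa Q_{i,j}-1/4$. Its law $\mu_{i,j}$ therefore satisfies
$$
\|\nabla\mu_{i,j}\|_1\le C(1+\kappa Q_{i,j})^{-1/2},\qquad \|\nabla^2\mu_{i,j}\|_1\le C(1+\kappa Q_{i,j})^{-1}. \tag{4}
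$$

**Lemma 2.** *Let $\xi_j$ be independent Bernoulli variables with means $q_j\le1-\kappa$. Let $c_j$ and $y_m$ be fixed vectors with $\|y_m\|_1\le B$, and put $\rho_j=\|c_j\|_\infty$. Define $Z$ as in (2), and set*
$$
R=\sum_jq_j\rho_j^2,\qquad U=\max_{0\le i<n}\sum_{j>i}\frac{q_j\rho_j}{\sqrt{Q_{i,j}}},
$$
*with $0/0=0$. Then $\mathbf EZ^2\le CB^2(R+U^2)/\kappa$. In particular, if all $\rho_j\le1$, then $\mathbf EZ^2\le CB^2Q_{0,n}/\kappa$.*

*Proof.* Put $\beta_j(m)=\langle c_j,y_m\rangle$ and $b_j=-\nabla\beta_j$, so that $|\beta_j|\le B\rho_j$ and $|b_j|\le2B\rho_j$. The expected sum of the terms after $i$, given $N_i=m$, is
$$
u_i(m)=\sum_{j>i}q_j\,\mathbf E\,b_j(m+N_{j-1}-N_i).
$$
Summation by parts and (4) give $\|u_i\|_\infty\le CBU/\sqrt\kappa$.

The Doob martingale of $Z$ has increments
$$
(\xi_j-q_j)\Delta_j,\qquad \Delta_j=b_j(N_{j-1})+\nabla u_j(N_{j-1}). \tag{5}
$$
Consequently
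$$
\kappa\sum_jq_j\mathbf E\Delta_j^2\le\operatorname{Var}Z\le\mathbf EZ^2. \tag{6}
$$
Expanding the square directly gives
$$
\mathbf EZ^2=\sum_jq_j\,\mathbf E\big[b_j(N_{j-1})^2+2\,b_j(N_{j-1})\,u_j(N_{j-1}+1)\big].
$$
The product rule reads $b_j(m)u_j(m+1)=\beta_j(m)\nabla u_j(m)-\nabla(\beta_ju_j)(m)$. We bound the first term using (5) and sum the second by parts:
$$
\big|\mathbf E\,b_j(N_{j-1})u_j(N_{j-1}+1)\big|\le B\rho_j\Big(\mathbf E|\Delta_j|+2B\rho_j+\|u_j\|_\infty\|\nabla\mu_{0,j}\|_1\Big).
$$
Now sum over $j$, using (4), the Cauchy–Schwarz inequality and (6):
$$
\mathbf EZ^2\le8B^2R+2B\sqrt{R\,\mathbf EZ^2/\kappa}+CB^2U^2/\kappa .
$$
The middle term is at most $\frac12\mathbf EZ^2+2B^2R/\kappa$, which proves the first claim. If all $\rho_j\le1$, then $R\le Q_{0,n}$, and comparison with an integral gives $U\le2\sqrt{Q_{0,n}}$. ∎

### B.2 Proof of Theorem 1

By conditioning and bounded convergence, we may assume that the stacks are fixed. Let $B_n=\max_{s}\max_{m\le n}\|y^s_m\|_1=o(\sqrt n)$.

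We prove by induction on $t$ that $\operatorname{MSE}_n(f)\to0$ for every function $f$ of the length-$t$ prefix. The case $t=0$ is trivial. By (1) and (3), it suffices to show that the statement for $t$ implies $\mathbf EZ_s^2=o(n^2)$ for every $f$ and every merge state $s\in\mathcal S_t$.

Let $A_j$ be the $j$th term of $Z_s$, so that $|A_j|\le1$, and let $\Sigma_j=\sum_{m\le j}q_m(1-q_m)$. For $i<j$, condition on $\mathcal G_t$ and $\xi_1,\dots,\xi_i$, and sum by parts. Lemma 1 gives
$$
|\mathbf E A_iA_j|\le\mathbf E\min\Big\{1,\ \frac{CB_n}{\sqrt{1+\Sigma_{j-1}-\Sigma_i}}\Big\}.
$$
By Assumption 1, the prefix function $P(s|x)(1-P(s|x))$ has an on-policy mean $v>0$. The induction hypothesis gives $\max_{j\le n}\mathbf E|\Sigma_j-jv|=o(n)$.

Fix $\varepsilon>0$. Uniformly over pairs with $j-i\ge\varepsilon n$, we have $\Sigma_{j-1}-\Sigma_i\ge\varepsilon vn/2$ with probability $1-o(1)$, and hence $\mathbf EA_iA_j=o(1)$. The remaining terms contribute at most $2\varepsilon n^2+n$ to $\mathbf EZ_s^2$. Letting $\varepsilon\to0$ completes the induction. The theorem is the case $t=l$, since there are finitely many trajectories. ∎

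### B.3 Proof of Theorem 2

**Part (a).** Lemma 2 for merge states and (3) for other states give $\mathbf E[Z_s^2|\mathcal G_t]\le CB^2Q_{0,n}/\kappa$. The quantities $Q_{0,n}$ sum to $n$ over each layer. Thus
$$
\mathbf E\Big(\sum_sZ_s\Big)^2\le|\mathcal S|\sum_s\mathbf EZ_s^2\le CB^2\,|\mathcal S|\,nl/\kappa,
$$
and (1) proves the claim.

**Part (b).** Constants in $O(\cdot)$ may now depend on everything except $n$. Split the episodes into consecutive windows $I$ of length $W=\lceil n^{1/3}\rceil$, the last possibly shorter.

Given the stacks and the episodes before a window, that window follows a stack rule with deficits at most $2B$. Hence part (a) applies to it. For any fixed scalar or vector function $g$ of the prefix with on-policy mean zero, we obtain
$$
\Gamma_g:=\sum_I\Big\|\sum_{j\in I}g(X_j)\Big\|_\infty,\qquad \mathbf E\,\Gamma_g=O(n/\sqrt W)=O(n^{5/6}). \tag{7}
$$

*Step 1: second moments.* Fix a merge state $s\in\mathcal S_t$. Let $\rho(x,s)=\|c(x,s)\|_\infty$ and $\bar\rho=\mathbf E_\pi[\rho\mid s_t=s]$. The function $g(x)=P(s|x)(\rho(x,s)-\bar\rho)$ has on-policy mean zero. Its sum over any interval of episodes is at most $G:=\Gamma_g+2W$, and $\mathbf EG=o(n)$. Therefore
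$$
\sum_{i<m\le j}q_m\rho_m\le\bar\rho\,Q_{i,j}+\min\{Q_{i,j},G\}.
$$
Abel summation against the decreasing weights $Q_{i,j}^{-1/2}$ gives $U\le2\bar\rho\sqrt{Q_{0,n}}+2\sqrt G$.

By part (a), $\mathbf EQ_{0,n}/n\to\Pr_\pi(s_t=s)$ and $\mathbf ER/n\to\mathbf E_\pi[\rho^2\mathbf 1\{s_t=s\}]$. Lemma 2 and Jensen's inequality now yield
$$
\limsup_n\frac{\mathbf EZ_s^2}{n}\le\frac{CB^2}{\kappa}\,\mathbf E_\pi[\rho^2\mathbf 1\{s_t=s\}]. \tag{8}
$$
For other states, the left side is zero by (3).

*Step 2: conditional means.* We show that $\mathbf E[Z_s|\mathcal G_t]$ is $o(\sqrt n)$ in $L^2$. Again we need only treat merge states. We have
$$
\mathbf E[Z_s|\mathcal G_t]=\sum_jq_j\langle c_j,w_j\rangle,\qquad w_j=\mathbf E[y_{N_{j-1}}-y_{N_{j-1}+1}\mid\mathcal G_t].
$$
Since $w_{j+1}-w_j=-q_j\mathbf E[\nabla^2y(N_{j-1})|\mathcal G_t]$, (4) gives
$$
\|w_j\|_1=O\big((1+\kappa Q_{0,j})^{-1/2}\big),\qquad\sum_j\|w_{j+1}-w_j\|_1=O(\log n).
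$$
Also, $\sum_jq_jw_j=-\mathbf E[y_{N_n}|\mathcal G_t]=O(1)$. Let $\bar c=\mathbf E_\pi[c\mid s_t=s]$, and now take $g(x)=P(s|x)(c(x,s)-\bar c)$, which has on-policy mean zero. Then
$$
\mathbf E[Z_s|\mathcal G_t]=O(1)+\sum_j\langle g(X_j),w_j\rangle.
$$
Replace each $w_j$ by its value $w_I$ at the last index of its window. This changes the sum by $O(W\log n)$. Put $Q_I=\sum_{j\in I}q_j$. Since $\|\sum_{j\in I}g(X_j)\|_\infty\le2Q_I$, the Cauchy–Schwarz inequality bounds the modified sum in absolute value by
$$
\Gamma_g^{1/2}\Big(\sum_I2Q_I\|w_I\|_1^2\Big)^{1/2}=O\big(\sqrt{\Gamma_g\log n}\big).
$$
By (7), the second moment of $\mathbf E[Z_s|\mathcal G_t]$ is $O(n^{5/6}\log n)=o(n)$.

*Step 3: summing over states and layers.* Condition on $\mathcal G_t$ and reveal $S_1,S_2,\dots$ in order. By (5), the Doob increments of $\sum_{s\in\mathcal S_t}Z_s$ are $\sum_s(\xi^s_j-q^s_j)\Delta^s_j$. Each has conditional variance
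$$
\frac12\sum_{s\ne s'}q_j^sq_j^{s'}(\Delta_j^s-\Delta_j^{s'})^2\le2\sum_sq_j^s(1-q_j^s)(\Delta_j^s)^2 .
$$
Hence $\operatorname{Var}(\sum_{s\in\mathcal S_t}Z_s|\mathcal G_t)\le2\sum_{s\in\mathcal S_t}\operatorname{Var}(Z_s|\mathcal G_t)$.

The layer total $Y_t=M_t+\sum_{s\in\mathcal S_t}Z_s$ is $\mathcal G_{t+1}$-measurable, so the variables $Y_t-\mathbf E[Y_t|\mathcal G_t]$ are orthogonal. By Step 2, the subtracted means are negligible. Thus
$$
\limsup_n\, n\operatorname{MSE}_n(f)\le\limsup_n\frac1n\Big(2\sum_t\mathbf EM_t^2+4\sum_s\mathbf EZ_s^2\Big).
$$
Write $x_t$ for the length-$t$ prefix of an on-policy trajectory. By part (a), $\mathbf EM_t^2/n\to\tau_t:=\mathbf E_\pi[(V(x_t,s_t)-V(x_t))^2]$. The on-policy martingale decomposition of $f$ gives
$$
\operatorname{Var}_\pi(f)=\sum_t\Big(\tau_t+\mathbf E_\pi\big[c_{a_t}(x_t,s_t)^2\big]\Big)\ge\sum_t\Big(\tau_t+\pi_{\min}\mathbf E_\pi\big[\rho(x_t,s_t)^2\big]\Big).
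$$
Combining this with (8) proves (b). ∎

## C Proofs for Generic Policies

We first study one state with action probabilities $p\in(0,1)^k$. Write $p'=(p_1,\dots,p_{k-1})$ and $e(\theta)=e^{2\pi\mathrm i\theta}$. Let $\nu_m=mp-y_m$ be the vector of action counts. Implied constants may depend on the policy and the environment.

### C.1 The Action Sequence of One State

Let $T(y)=y+p-\mathbf 1_{a(y)}$, where $a(y)$ is the smallest index maximizing $y_a$. This map preserves the bounded set $\mathcal K=\{y:\sum_ay_a=0,\ \min_ay_a\ge-k\}$.

**Lemma 3.** *There is $L=L(p)$ such that $T^Ly=T^Ly'$ whenever $y,y'\in\mathcal K$ and $y'-y\in\mathbb Z^k$.*

*Proof.* Suppose $z=y'-y\ne0$, and let $a=a(y)$ and $a'=a(y')$. One step replaces $z$ by $\tilde z=z+\mathbf 1_a-\mathbf 1_{a'}$.

If $a\ne a'$, then $y_a\ge y_{a'}$ and $y'_{a'}\ge y'_a$. The tie rule makes one of these strict, so $z_{a'}>z_a$. It follows that $\|z\|_1$ never increases, and that it drops by 2 when $z_a<0<z_{a'}$. Define
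$$
w=\min\Big\{\max_{b:\,z_b>0}y'_b,\ \max_{b:\,z_b<0}y_b\Big\}.
$$
We claim that a step without a drop increases $w$ by at least $\min_bp_b$. It suffices to show that both maxima are at least the old $w$ after the coordinate vectors are subtracted and before $p$ is added. Consider the first maximum.

- If $z_{a'}\le0$, every index $b$ with $z_b>0$ keeps its value $y'_b$ and has $\tilde z_b>0$.
- If $z_{a'}>0$, then $z_a\ge0$ because there is no drop. So $\tilde z_a\ge1$, whether or not $a=a'$. The new value of $y'_a$ is $(y_a-1)+\tilde z_a\ge\max_by_b\ge w$.

The second maximum is symmetric, which proves the claim. Since $w$ is bounded on $\mathcal K$, the time between drops is bounded. So is the number of drops. ∎

For a complex sequence $u$, let $\|u\|_n$ be the infimum of $\sum_i|b_i|$ over countable representations $u_m=\sum_ib_ie(m\omega_i)$ with real $\omega_i$, valid for $0\le m\le n$. This norm is submultiplicative. By the discrete Fourier transform, the indicator of a single index has norm at most 1. Put $r=k-1+\binom k2\le k^2-2$.

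**Lemma 4.** *There are weights $\Omega_n:\mathbb Z^{k-1}\to[0,\infty)$, independent of $p$ and with sum $O(\log^rn)$, such that the following holds for almost every $p$ and all large $n$. For each action $a$,*
$$
\mathbf 1\{a_m=a\}-p_a=\sum_zb_z\,e(m\langle z,p'\rangle)\qquad(L<m\le n), \tag{9}
$$
*where $|b_z|=O(\Omega_n(z))$ and $b_0=O(n^{-3})$. Moreover,*
$$
\|\mathbf 1\{a_m=a\}\|_n+\sup_{\omega\in\mathbb R^k}\|e(\langle\omega,\nu_m\rangle)\|_n=O(\log^rn). \tag{10}
$$

*Proof.* For almost every $p$, the differences $p_a-p_b$ are irrational, so there are no ties after the first visit. Let $\lambda(\theta)=(\theta_1,\dots,\theta_{k-1},-\sum_i\theta_i)$, and let $\theta^{(m)}\in[0,1)^{k-1}$ be $(m-L)p'\bmod1$. The points $y_{m-L}$ and $\lambda(\theta^{(m)})$ lie in $\mathcal K$ and differ by an integer vector. Lemma 3 gives
$$
y_m=T^L\lambda(\theta^{(m)})\qquad(m>L).
$$

*Cells.* Cut $[0,1)^{k-1}$ into cubes of side $1/(4k)$. Cut each cube into cells according to the actions chosen at $\lambda(\theta),T\lambda(\theta),\dots,T^L\lambda(\theta)$. The cell containing $\theta^{(m)}$ determines both $a_m$ and $y_m-\lambda(\theta^{(m)})$.

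Let $\Psi$ consist of the $r$ nonzero integer linear forms $\theta_i$ and $\lambda_a(\theta)-\lambda_b(\theta)$, $a<b$. On a cube, each form ranges over an interval of length at most $1/4$. A cell is cut out of its cube by comparisons of $\psi(\theta)+i\psi(p')$ with integers, for $\psi\in\Psi$ and $0\le i\le L$. Its indicator on the torus is therefore
$$
\prod_{\psi\in\Psi}\mathbf 1\{\psi(\theta)\in I_\psi+\mathbb Z\},
$$
where each endpoint of the interval $I_\psi$ lies in $\frac1{4k}\mathbb Z$, or in $-i\psi(p')+\mathbb Z$ for some $0\le i\le L$.

*Smoothing.* By the Borel–Cantelli lemma, almost every $p$ has a $\delta>0$ such that $\operatorname{dist}(j\psi(p'),\mathbb Z)\ge\delta/j^2$ for all $j\ge1$ and $\psi\in\Psi$. For large $n$ and $L<m\le n$, the point $\psi(\theta^{(m)})$ is then farther than $n^{-3}$ from the endpoints, modulo 1.

Convolve each interval indicator with the uniform density on $[-n^{-3},n^{-3}]$. This leaves the product unchanged at these $\theta^{(m)}$, and changes its integral by $O(n^{-3})$. Each smoothed factor has Fourier coefficients bounded by $\phi_n(j)=\min\{1,1/|j|,n^3/j^2\}$, whose sum is $O(\log n)$. The coefficient of the product at $z$ is thus bounded by
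$$
\Omega_n(z)=\sum_{(j_\psi):\ \sum_\psi j_\psi\psi=z}\ \prod_\psi\phi_n(j_\psi),
$$
where we identify each form with its coefficient vector. These weights sum to $O(\log^rn)$.

*Conclusion.* For almost every $p$, the points $\theta^{(m)}$ are equidistributed. Deficits are bounded, so the cells that produce action $a$ have total volume $p_a$. Summing over these cells proves (9).

For (10), we may take $\omega\in[0,1]^k$ because $\nu_m$ is an integer vector. On a cell, $e(\langle\omega,\nu_m\rangle)$ equals $e(m\langle\omega,p\rangle)\,e(-\langle\omega,\lambda(\theta^{(m)})\rangle)$ times a constant of modulus one. Using a fixed smooth cutoff, extend the last factor from the cube to a periodic function of $\theta$. Its Fourier coefficients have absolute sum $O(1)$, uniformly in $\omega$. Multiply by the smoothed cell indicator and sum over cells. For both sequences in (10), correcting the first $L+1$ terms costs a further $O(\log^rn)$. ∎

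The next lemma shows that a generic action sequence is nearly uncorrelated with any sequence chosen in advance.

**Lemma 5.** *Fix $\gamma_m\in\{0,1\}$ for $m\ge0$, and put*
$$
\Phi_n(\theta)=\max_{K\le n}\Big|\sum_{m<K}\gamma_me(m\theta)\Big|,\qquad\bar\Phi_n=\int_0^1\Phi_n(\theta)\,d\theta .
$$
*For almost every $p$ and every action $a$, as $n\to\infty$ through powers of two,*
$$
\max_{K\le n}\Big|\sum_{m<K}\gamma_m\big(\mathbf 1\{a_m=a\}-p_a\big)\Big|=O\big(1+\bar\Phi_n\log^{k^2}n\big).
$$

*Proof.* By (9), the left side is $O(1+\Xi_n(p'))$, where $\Xi_n(p')=\sum_{z\ne0}\Omega_n(z)\Phi_n(\langle z,p'\rangle)$. If $p'$ is uniform on $[0,1]^{k-1}$ and $z\ne0$, then $\langle z,p'\rangle$ is uniform modulo 1. Hence $\int\Xi_n=O(\bar\Phi_n\log^rn)$.

By Markov's inequality, $\Xi_n>\bar\Phi_n\log^{r+2}n$ on a set of measure $O(\log^{-2}n)$. These measures are summable over powers of two, so the Borel–Cantelli lemma applies. ∎

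### C.2 Proof of Theorem 3

Fix $s\in\mathcal S_t$ and a prefix $x$ that can lead to it. Let $\gamma_m=1$ if the $(m+1)$st visit to $s$ occurs and has prefix $x$, and let $\gamma_m=0$ otherwise.

Generate the tie-breaks, like the transitions, from independent uniform variables. Once these variables and the policy in layers before $t$ are fixed, $\gamma$ does not depend on $\pi(\cdot|s)$. By Fubini's theorem, for almost every policy, the conclusion of Lemma 5 holds almost surely for all of the finitely many pairs $(x,s)$.

Each $Z_s$ is a finite combination of the sums in Lemma 5 with $K=N_n$, and the coefficients $c_a(x,s)$ lie in $[-1,1]$ for every $f$. We may round $n$ up to a power of two in the bounds. By (1), it remains to bound $M_t$ and $\bar\Phi_n$.

**Part (a).** Hoeffding's inequality and the Borel–Cantelli lemma give $M_t=O(\sqrt{n\log n})$ almost surely for each of the finitely many trajectory indicators $f$.

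The Rademacher–Menshov inequality states that the maximal partial sum of $n$ orthogonal functions has $L^2$ norm at most $C\log(2n)$ times that of their full sum. Thus $\bar\Phi_n=O(\sqrt n\log n)$, which proves (a).

**Part (b).** Now $M_t=0$, and we show that $\bar\Phi_n$ is polylogarithmic. All exponents below depend only on $|\mathcal S|$ and $k$. Let $N_j(s)$ count visits to $s$ in the first $j$ episodes. Then $N_j(s_0)=j$ and
$$
N_j(s')=\sum_{(s,a)\text{ leading to }s'}\nu^s_{N_j(s)}(a). \tag{11}
$$
Taking norms in the variable $j$, define
$$
\Lambda_t(n)=\sup_\omega\Big\|e\Big(\sum_{s\in\mathcal S_t}\omega_sN_j(s)\Big)\Big\|_n,
$$
so that $\Lambda_0(n)=1$. By (11), an exponential for layer $t+1$ is a product over $s\in\mathcal S_t$ of factors $e(\langle\omega^s,\nu^s_{N_j(s)}\rangle)$. Since $N_j(s)\le n$, (10) expands each factor into exponentials of $N_j(s)$. Multiplying out gives
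$$
\Lambda_{t+1}(n)=O(\log^{r|\mathcal S_t|}n)\,\Lambda_t(n).
$$
Hence every $\Lambda_t(n)$ is polylogarithmic.

Episode $j+1$ begins with $x=(s_0,a_0,\dots,s_{t-1},a_{t-1})$ exactly when
$$
\chi_j:=\prod_{i<t}\mathbf 1\{a^{s_i}_{N_j(s_i)}=a_i\}
$$
equals 1. By (10), the $i$th factor has norm $O(\Lambda_i(n)\log^rn)$. So $\|\chi\|_n$ is polylogarithmic.

It remains to pass from the episode index $j$ to the visit index $m$. Bounded deficits and induction in (11) give $N_j(s)=jd+R_j$, where $d=\Pr_\pi(s_t=s)>0$ and $|R_j|\le A$ for a constant $A\ge1$. Every partial sum in $\Phi_n(\theta)$ therefore has the form
$$
\sum_{j<J}\chi_j\,e(\theta R_j)\,e(j\theta d),\qquad J\le n'=O(n).
$$
Using a smooth cutoff, extend $R\mapsto e(\theta R)$ from $[-A,A]$ to a function of period $4A$. This gives $e(\theta R)=\sum_{i\in\mathbb Z}\beta_i(\theta)e(iR/(4A))$ on $[-A,A]$, with $|\beta_i(\theta)|=O((1+i^2)^{-1})$ uniformly in $\theta\in[0,1]$.

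Each sequence $\chi_je(iR_j/(4A))$ has norm at most $\|\chi\|_{n'}\Lambda_t(n')$. Expand it into exponentials $e(j\omega)$, with frequencies that do not depend on $\theta$. Uniformly in $\omega$,
$$
\int_0^1\max_{J\le n'}\Big|\sum_{j<J}e(j(\omega+\theta d))\Big|\,d\theta\le\int_0^1\min\Big\{n',\frac1{\operatorname{dist}(\omega+\theta d,\mathbb Z)}\Big\}\,d\theta=O(\log n).
$$
Summing both expansions gives $\bar\Phi_n=O(\|\chi\|_{n'}\Lambda_t(n')\log n)$, which is polylogarithmic. ∎

## D Proofs of the Sensitivity Results

### D.1 Proof of Proposition 2

From the initial state, either action leads to one of two final states with equal probability. The policy is uniform on $\{0,1\}$. With $\varepsilon=1/100$, use the stack $\lfloor\varepsilon\sqrt m\rfloor\bmod2$ in the initial state and $\lfloor\varepsilon\sqrt{2m}\rfloor\bmod2$ in both final states.

In each stack, the $i$th run of equal actions has length $\lambda(2i+1)+O(1)$ for a constant $\lambda$. The alternating sum of the first $i$ run lengths is $O(i)$, so the deficits are $O(\sqrt m)$.

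In episode $j+1$, the final state has previously been visited $N\sim\operatorname{Bin}(j,1/2)$ times. For $j\ge1$,
$$
\mathbf E(\sqrt{2N}-\sqrt j)^2\le\mathbf E(2N-j)^2/j=1.
$$
Thus $\varepsilon\sqrt{2N}$ and $\varepsilon\sqrt j$ are within $0.05$ of each other with probability at least $0.96$. The sequence $\varepsilon\sqrt j$ is equidistributed modulo 1, so it lies within $0.05$ of an integer with limiting frequency $0.1$. The expected fraction of episodes with two different actions is therefore at most $0.14+o(1)$, whereas its on-policy value is $1/2$. ∎

### D.2 Proof of Proposition 3

From the initial state, either action leads to $s$ with probability $1-\kappa$ (a *hit*) and to $s'$ otherwise (a *miss*). Take $K$ disjoint copies with a uniform initial distribution, and let $\pi(1|\cdot)=1/3$. Let $f$ indicate a hit in which both actions are 1. Then $\mathbf E_\pi f=(1-\kappa)/9$.

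Each ROS stack consists of independent blocks, equal to $100$ with probability $1/3$ and to $010$ with probability $2/3$. So $\eta(m)=\mathbf Ea_m$ has period 3 and values $1/3,2/3,0$.

Let $F$ be the conditional expectation of $\sum_jf(H_j)$ given the environment's randomness. Stacks in different states are independent. Hence, if the $(j+1)$st episode in a copy is a hit preceded by $i$ misses in that copy, it contributes $\eta(j)\eta(j-i)$ to $F$. Three consecutive hits contribute $5/9$ if $3\mid i$, and $2/9$ otherwise.

**Part (a).** We have $n^2\operatorname{MSE}_n(f)\ge\operatorname{Var}F$. Let $T_i$ be the number of hits preceded by exactly $i$ misses. These are independent geometric variables.

Condition on $T_{3i}+T_{3i+1}$, $T_{3i}\bmod3$ and $T_{3i+2}$ for every $i$. The $T_{3i}$ are then independent. Each is uniform on an arithmetic progression of step 3 with $J_i\ge\lfloor(T_{3i}+T_{3i+1})/3\rfloor$ terms, and $F$ is a sum of functions of the individual $T_{3i}$.

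Suppose runs $3i$ and $3i+1$ are complete by episode $n$. Increasing $T_{3i}$ by 3 then increases $F$ by $5/9-2/9=1/3$. This pair of runs contributes $(J_i^2-1)/108$ to the conditional variance.

The $J_i$ are i.i.d., with $\mathbf E[J_i^2-1]\ge1/(C\kappa^2)$. Almost surely, the number of completed pairs is $(1+o(1))\kappa n/3$. The strong law of large numbers and Fatou's lemma give $\liminf_n\operatorname{Var}(F)/n\ge1/(C\kappa)$.

**Part (b).** If there were no misses, we would have $F\ge5n/27-K$. The contribution of an episode differs from its value in that case only if it, or an earlier episode in the same copy, is a miss. This has probability at most $\kappa(1+n/K)$. In the stated range of $n$, which forces $\kappa\le10^{-4}$,
$$
\mathbf E[\operatorname{Err}_n(f)]\ge\frac5{27}-\frac19-\frac Kn-\kappa\Big(1+\frac nK\Big)\ge\frac2{27}-0.0201>\frac1{20}.\qquad∎
$$
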